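# The Cost of Finding the Effective Experts: Doubly Logarithmic Semi-Adversarial Regret via Low-Crossing Partners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-adversarial prediction with $N$ experts, the law of each observation is chosen adaptively from an unknown convex set. The best known regret is $\sqrt{T\log N_0}+(\log N)/\Delta_0$, where $N_0$ is the number of effective experts and $\Delta_0$ is the effective gap. We ask what becomes of the second term when the experts have VC dimension, or pseudo-dimension, $d$. For i.i.d. data, $d$ replaces $\log N$. For adversarial data, small $d$ does not help. We show that in between, for large $N$, the term becomes
$$N_0\,d\,(\log\log N)/\Delta_0 .$$
Our bounds match up to universal constants when $N_0=1$, and up to a factor $\log(N_0/\Delta_0)$ in this term otherwise. One algorithm attains them without knowing $N_0$, $\Delta_0$ or $T$. For $N_0=1$, the lower bound holds for linear classifiers on noiseless data.

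## 1 Introduction

For i.i.d. data, the difficulty of learning depends on the dimension of the model and not on the number of hypotheses it contains. This principle fails for adversarial data: $N$ thresholds on a line have VC dimension one, yet force regret of order $\sqrt{T\log N}$ [BPS09]. It is therefore natural to ask of any relaxation of the i.i.d. assumption how much of the principle it preserves.

We study the relaxation of Bilodeau, Negrea, and Roy [BNR23], in which an adversary picks each conditional distribution from a fixed convex set. Their bound, as sharpened in [NBCOR21], is
$$\mathbb E R(T)\lesssim \sqrt{T\log N_0}+(\log N)/\Delta_0 .$$
The first term pays for competing with the $N_0$ experts that can be optimal. The second pays for finding them. When $N_0=1$, this is also the i.i.d. rate, so for unstructured experts the adversary's freedom is worth only a constant factor.

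For experts of dimension $d$, the i.i.d. rate improves to $d/\Delta_0$. One might expect the same improvement when $N_0=1$. Alternatively, since adaptivity destroys uniform convergence, one might expect no improvement at all. Both guesses are wrong.

**Contributions.** We give an algorithm that reduces the dependence on $N$ from $\log N$ to $\log\log N$, at every level of the semi-adversarial spectrum. It compares each expert with a few partners, chosen so that no loss vector separates many experts from their partners. An optimal expert is separated from its partners often, and this quickly singles it out.

We also prove that the factor $d\log\log N$ is necessary, so that $N_0=1$ is strictly harder than i.i.d. Finally, we prove that this cost can be incurred once for *each* effective expert. The optimal regret is thus linear in $N_0$, a quantity that previously entered only through its logarithm.

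**Organization.** Section 2 fixes notation, Section 3 gives an example, and Section 4 states the results. Section 5 proves the lower bounds, and Sections 6 and 7 prove the upper bounds. Section 8 reviews the literature.

## 2 Notation and problem setup

In round $t$, the player picks a probability vector $w(t)$ on $[N]$, observes $\ell(t)\in\mathcal L\subseteq[0,1]^N$, and pays $\langle w(t),\ell(t)\rangle$. The player knows the set $\mathcal L$ of possible loss vectors. Throughout, $N\ge16$, and $\lesssim$ hides universal constants.

We assume that $\mathcal L$ has pseudo-dimension at most $d$, where $d\ge1$. That is, for any $d+1$ vectors $\ell^s\in\mathcal L$ and thresholds $c_s$, the patterns $(\mathbb I[\ell^s_i\ge c_s])_s$, $i\in[N]$, do not exhaust $\{0,1\}^{d+1}$. For classifiers under zero-one loss, the pseudo-dimension is the VC dimension.

A *constraint* is a convex set $\mathcal D$ of distributions on $\mathcal L$. A data-generating mechanism obeys $\mathcal D$ if the conditional law of every $\ell(t)$ given the past lies in $\mathcal D$. Following [BNR23], let $\mathcal I_0$ be the set of *effective* experts, those that minimize the mean loss $\mu\ell_i$ for some $\mu\in\mathcal D$. Put
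$$N_0=|\mathcal I_0|,\qquad \Delta_0=\inf_{\mu\in\mathcal D}\Big(\min_{j\notin\mathcal I_0}\mu\ell_j-\min_i\mu\ell_i\Big).$$
We assume $\Delta_0>0$, and write
$$\Delta=\min\{\Delta_0,1\},\qquad M=N_0d/\Delta .$$

For a process $z(t)$, let $\bar z(t)$ be its conditional mean given the past, and let $z(I)=\sum_{t\in I}z(t)$ for an interval $I$. Let $\phi(I)=\min_i\bar\ell_i(I)$. The average of the conditional laws over $I$ belongs to $\mathcal D$. Hence, on every sample path and for every $I$,
$$\phi(I)\text{ is attained in }\mathcal I_0,\qquad \bar\ell_j(I)\ge\phi(I)+\Delta|I|\quad\text{for } j\notin\mathcal I_0. \tag{1}$$

The regret is $R(T)=\sum_{t\le T}\langle w(t),\ell(t)\rangle-\min_{i\in[N]}\ell_i([T])$. We write $R_0(T)$ for the same quantity with the minimum over $\mathcal I_0$. By convexity, $\mathbb ER_0(T)$ bounds the expected regret against every fixed expert in $[N]$.

The two notions essentially agree for large $T$. The concentration inequality of [BNR23] states that, for $j\notin\mathcal I_0$ and $\lambda>0$,
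$$\mathbb E\min_{i\in\mathcal I_0}e^{\lambda(\ell_i([T])-\ell_j([T]))}\le e^{T(\lambda^2/2-\lambda\Delta_0)}.$$
Taking $\lambda=\Delta$, using $x_+\le e^{\Delta x}/\Delta$, and summing over $j$ gives
$$0\le \mathbb ER(T)-\mathbb ER_0(T)\le (N/\Delta)\,e^{-T\Delta^2/2}. \tag{2}$$

## 3 A simple example

Let the experts be the bit strings of length $\log_2N$, a power of two, and fix a uniformly random target string. At any time, some prefix and some suffix of the target have been revealed. In each round, a fair coin decides which of the two is extended to the midpoint of the unknown part. Strings that disagree with the revealed bits suffer loss one, and the others suffer loss zero.

Every wrong string is contradicted by at least one outcome of the coin. So $N_0=1$ and $\Delta_0\ge1/2$. The dimension is at most two, since each member of a shattered collection must have the strictly longest prefix or the strictly longest suffix.

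If one round's distribution were repeated, the player would see both halves within a few rounds. Instead, the adversary changes the distribution after every draw. The unknown part is only halved, and the player has expected loss at least $1/2$ in each of $\log_2\log_2N$ rounds.

## 4 Main results

**Theorem 1.** *There is an algorithm, Meta-Sieve, depending only on $\mathcal L$ and $d$, such that for every constraint, every mechanism obeying it, and every $T$,*
$$\mathbb ER_0(T)\lesssim\begin{cases} M\log(M\log N), & N_0=1,\\[2pt] \sqrt{T\log N_0}+M\log(M\log N)\,\log(N_0/\Delta), & N_0\ge2.\end{cases}$$
*The same bounds hold for $\mathbb ER(T)$ when $T\ge2(\log N)/\Delta^2$.*

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $d\ge C$, $N_0\ge1$, $0<\Delta\le1/16$ and $M=N_0d/\Delta$. Suppose that either*

*(a) $\log\log N\ge CN_0\log M$, or*

*(b) $\log\log N\ge C\log M$, $\ \Delta\le 1/(8\log_2(N_0+1))$, and $d\ge C\log\log(16N_0)$.*

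*Then there is a set $\mathcal L$ of pseudo-dimension at most $d$ such that, for every algorithm and every $T$, some mechanism obeying a constraint with at most $N_0$ effective experts and gap at least $\Delta$ forces*
$$\mathbb ER_0(T)\gtrsim\min\{T,\ M\log\log N\}.$$

Condition (a) covers every fixed $N_0$, $\Delta\le1/16$ and $d\ge C$ once $N$ is large. Under (b), $\log N$ need only be polynomial in $M$.

Let $V(T)$ be the minimax value of $\mathbb ER_0(T)$ over constraints with at most $N_0$ effective experts and gap at least $\Delta$, for the worst $\mathcal L$ of pseudo-dimension at most $d$.

**Corollary 3.** *Assume the hypotheses of Theorem 2, and let $T\ge M\log\log N$. If $N_0=1$, then*
$$V(T)\asymp \frac{d\log\log N}{\Delta}.$$
*If $N_0\ge2$, then*
$$\sqrt{T\log N_0}+\frac{N_0d\log\log N}{\Delta}\ \lesssim\ V(T)\ \lesssim\ \sqrt{T\log N_0}+\frac{N_0d\log\log N}{\Delta}\log\frac{N_0}{\Delta}.$$
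*The same holds with $R$ in place of $R_0$ if also $T\ge2(\log N)/\Delta^2$.*

*Proof.* Only the lower bound $\sqrt{T\log N_0}$ remains. A class of Littlestone dimension $L\le T$ forces regret $\gtrsim\sqrt{LT}$ [BPS09], and $N_0$ thresholds have $L=\lfloor\log_2N_0\rfloor$. Halve their losses, give all other experts loss one, and allow all distributions. The pseudo-dimension is at most two, the effective experts are exactly the thresholds, and the gap is at least $1/2$. ∎

The phenomenon occurs for a standard model, even if the player sees each instance first and may predict any label.

**Proposition 4.** *Let $\kappa\ge2$, $0<\Delta\le1/16$ and $\log\log N\ge C\log(\kappa/\Delta)$. There is a set of at most $N$ affine classifiers on $\mathbb R^{4\kappa}$ such that every online predictor makes $\gtrsim\kappa(\log\log N)/\Delta$ expected mistakes under some realizable mechanism with $N_0=1$ and $\Delta_0\ge\Delta$.*

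*Remark.* Some restriction on $T$ is needed for $R(T)$. Take one expert of constant loss $1/4$, together with all bit strings of length $n$. Toss a coin in each round, and charge loss one to the strings that do not begin with the tosses so far. Here $d\le2$, $N_0=1$ and $\Delta_0=1/4$. One string is perfect by luck, so $\mathbb ER(n)\ge n/4\asymp\log N$, even if the player knows $\mathcal D$.

## 5 Minimax lower bounds

Our experts form vector spaces over a finite field $\mathbb F_q$. Each space hides a *champion* and carries a random decreasing sequence of subspaces $H$, starting from the whole space. The environment rewards the coset of $H$ that contains the champion. We say that $m$ cosets are shattered if all $2^m$ membership patterns occur. Shattered cosets have a common point, so after a translation we may take them to be subspaces.

### 5.1 Two ways to hide a champion

The first construction extends Section 3 to higher dimension and smaller gaps.

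**Lemma 5.** *Let $\kappa\ge2$, $q\ge2\kappa$, $\delta\in(0,1)$, and $n=\lfloor\kappa(\log_2h)/(32\delta)\rfloor$, where $h$ is an integer with $n<\sqrt h$. A space of dimension $h$ carries a subspace process of $n$ steps such that:*

1. *from any state, any nonzero vector lies in the next subspace with probability at most $1-\delta/2$;*
2. *with probability at least $7/8$, every step strictly decreases the subspace;*
3. *at most $2\kappa$ cosets of reachable subspaces can be shattered.*

*Proof.* Take the polynomials of degree less than $h$, and distinct points $\alpha_1,\dots,\alpha_{2\kappa}\in\mathbb F_q$. The subspace $H$ consists of the multiples of a polynomial $Q$, initially $1$. Let $r=\dim H=h-\deg Q$. If $r=0$, nothing changes. Otherwise, we take one of two steps.

- A *long* step, with probability $\delta$, multiplies $Q$ by $(X-\alpha_j)^{\lceil r/\kappa\rceil}$ for a uniformly random $j$.
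- A *short* step, with probability $1-\delta$, multiplies $Q$ by $X-\alpha_1$.

If $0\ne f\in H$, then $f/Q$ has degree less than $r$. So $f$ survives fewer than $\kappa$ of the $2\kappa$ long steps, which proves item 1.

By Markov's inequality, with probability at least $7/8$ the number $Z$ of long steps is at most $\kappa(\log_2h)/4$. On this event, at all times,
$$r\ge h(1-1/\kappa)^Z-n\ge h4^{-Z/\kappa}-n\ge\sqrt h-n>0.$$
This proves item 2.

In a shattered collection, no $Q$ divides the least common multiple of the others. Each $Q$ therefore has the strictly largest multiplicity at some $\alpha_j$. This proves item 3. ∎

The second construction hides a champion for much longer. In exchange, each competitor may imitate the champion during one period.

**Lemma 6.** *For integers $B,m\ge1$, a space of dimension $(m+1)^B$ carries a subspace process with $B$ periods of $m$ steps such that:*

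1. *each nonzero vector has one exceptional period; from any state in any other period, it lies in the next subspace with probability at most $1/2$;*
2. *every step strictly decreases the subspace;*
3. *at most three cosets of reachable subspaces can be shattered.*

*Proof.* Let $G_B=\mathbb F_q$ and $G_{p-1}=G_p^{\,m+1}$ for $p=B,\dots,1$. Our space is $G_0$. Decompose a vector $v^0\in G_0$ recursively as
$$v^{p-1}=(u^p_1,\dots,u^p_m,v^p).$$
At step $s$ of period $p$, toss a fair coin $\epsilon\in\{0,1\}$ and add the equation $u^p_s+\epsilon v^p=0$ to those defining $H$.

A vector with $v^p\ne0$ satisfies this equation for at most one value of $\epsilon$. This proves item 1 if $v^B\neq0$. Otherwise, let $p\ge1$ be the least index with $v^p=0$, and declare period $p$ exceptional. The same observation handles the earlier periods. Some $u^p_s$ is nonzero, so the vector has left $H$ by the end of period $p$. This handles the later periods.

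For item 2, set $v^p=0$, make $u^p_s$ nonzero, and make the other $u^p_{s'}$ zero. Then solve the equations of periods $p-1,\dots,1$, in that order. The resulting vector leaves $H$ exactly at step $s$ of period $p$.

For item 3, suppose that four subspaces are shattered. No two are nested, so every two of their coin strings disagree somewhere. Let $p$ be the earliest period containing a disagreement, say between $H_1$ and $H_2$. On $H_1\cap H_2$ we have $v^p=0$, so all equations of later periods hold there. The equations of earlier periods are common to all four subspaces. Those of period $p$ reduce to $u^p_1=\dots=u^p_s=0$ for some $s$. Thus $H_3$ and $H_4$ have nested traces on $H_1\cap H_2$, a contradiction. ∎

### 5.2 Proof of Theorem 2

We arrange champions in a tree. While a competitor imitates one champion, a child's champion beats them both, and this preserves the gap.

**Parameters.** Use a complete $B$-ary tree of depth $D$. In case (a) with $N_0\ge3$, take $B=N_0-1$ and $D=1$. Otherwise, take $B=2$ and $D=\lfloor\log_2(N_0+1)\rfloor-1$. The tree has at most $N_0$ nodes and at least $N_0/4$ leaves. Moreover,
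$$\Delta\le\frac1{8(D+1)},\qquad 2\le B\le M,\qquad \log\log N\ge \frac C2B\log M .$$

Let $\kappa=\lfloor cd\rfloor$, for a small universal $c$ fixed below; $\kappa\ge2$ when $C$ is large. Let $q$ be the least power of two with $q\ge4\kappa$. Set $\delta=4\Delta$ and $h=\lfloor\sqrt{\log N}\rfloor$, take $n$ as in Lemma 5, and put $T_0=B^Dn$.

Then $T_0\asymp M\log\log N$ and $T_0\le M\log\log N$. For large $C$, we have $B\log(2M\log\log N)\le\frac13\log\log N\le\log h$. Hence $(T_0+1)^B\le h$, and in particular $n<\sqrt h$.

**Construction.** Give the leaves, from left to right, consecutive intervals of $n$ rounds. The interval of an internal node is the union of its children's intervals. Each node $a$ owns a separate space $F_a$ of experts, whose process runs during that node's interval. Leaves use Lemma 5. Internal nodes use Lemma 6, with the children's intervals as periods. There are at most $N_0q^h\le M^{h+1}\le N$ experts, and we pad with experts of constant loss one.

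Draw champions $i_a\in F_a$ uniformly and independently, and independently of the subspace processes. A node at depth $l$ has reward
$$\rho_a=1-\frac{D-l}{2(D+1)}\in[1/2,1].$$
In round $t\le T_0$, advance the process of every node $a$ whose interval contains $t$. The experts in $i_a+H_a$ receive loss $1-\rho_a$, and all others receive loss one. After round $T_0$, the root's champion has loss zero and all others have loss one. Let $\mathcal L$ consist of all vectors that can arise in this way. Below, reward means one minus loss.

**Dimension.** Suppose that $m\ge2\kappa$ loss vectors are shattered, with some thresholds. An expert below the threshold of the first vector has positive reward there, so it lies in one of at most $D+1$ spaces. Within one space, each thresholded coordinate is constant or records membership in a coset or a singleton. A singleton cannot be one of two shattered sets. Item 3 of the two lemmas and Sauer's lemma therefore give
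$$2^{m-1}\le(D+1)\big(em/(2\kappa)\big)^{2\kappa}.$$
So $m\lesssim\kappa+\log(D+2)$. Choosing $c$ small and then $C$ large makes the pseudo-dimension at most $d$.

**The constraint.** Fix the champions. Let $\mathcal D$ be the convex hull of the one-round laws from all rounds and all reachable states. The mechanism obeys $\mathcal D$.

Write $\mu\in\mathcal D$ as a mixture of these laws, and let $\lambda(a)$ be the weight on rounds in the interval of $a$. Let $\beta$ be the largest mean reward of a champion. Then $\beta\ge\rho_a\lambda(a)$ for all $a$, and $\beta\ge1/2$ because of the root.

A non-champion at a leaf has mean reward at most $(1-\delta/2)\beta\le\beta-\Delta$. Now take a non-champion at an internal node $a$, and let $a'$ be the child given by its exceptional period. Its mean reward is at most
$$\rho_a\frac{\lambda(a)+\lambda(a')}2\le\frac\beta2\Big(1+\frac{\rho_a}{\rho_{a'}}\Big)\le\beta-\frac1{8(D+1)}\le\beta-\Delta .$$
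Padding experts have reward zero.

Conversely, $i_a$ is optimal under a mixture that gives equal weight to the leaves below $a$. Indeed, its ancestors have smaller rewards, its proper descendants have $\lambda\le1/2$, and all other nodes have $\lambda=0$. Thus $\mathcal I_0$ is exactly the set of champions, and $\Delta_0\ge\Delta$.

**Regret.** Condition on all the subspace processes and on the losses before round $t\le T_0$. Each champion is then uniform on its current coset. If the subspaces strictly decrease in round $t$, any given expert is rewarded with probability at most $1/q\le1/8$. They fail to do so with probability at most $1/8$. The player's expected reward is therefore at most $1/4$, while the root's champion earns at least $1/2$.

After round $T_0$, the regret to the root's champion cannot decrease. Averaged over the champions, it is at least $\min\{T,T_0\}/4$, and some fixed choice of champions attains this average. ∎

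### 5.3 Proof of Proposition 4

Use the space of Lemma 5 with a uniform champion, and choose $q,\delta,h,n$ as above. Identify $\mathbb F_q$ with the digits $0,\dots,q-1$. Let $z_j(f)$ be the integer whose $h$ base-$q$ digits are the coefficients of $f$ in powers of $X-\alpha_j$, with the constant term most significant. A coset of $H$ fixes leading digits of each $z_j$, so it is cut out by a box in $\mathbb Z^{2\kappa}$.

Instances are boxes, and expert $f$ predicts $1$ exactly when $z(f)$ is in the box. These are affine classifiers on $\mathbb R^{4\kappa}$: for integers and $\gamma=4\kappa+1$,
$$l_j\le z_j\le u_j\ \text{ for all } j\iff\sum_j\big(\gamma^{z_j}\gamma^{-u_j}+\gamma^{-z_j}\gamma^{l_j}\big)\le4\kappa .$$

The champion supplies the labels. On a long step, or when $H=\{0\}$, present the new coset. On a short step, present the half of the old coset in which the next digit of $z_1$ is below $q/2$.

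By the proof of Lemma 5, every other expert errs with conditional probability at least $\delta/2\ge\Delta$. On a short step, the label is a fair coin given the past and the instance. The expected number of mistakes is thus at least $\frac7{16}(1-\delta)n\gtrsim\kappa(\log\log N)/\Delta$. ∎

## 6 Shortlisting the experts

Let $\theta=d/(d+1)$. By Haussler's packing theorem [Hau95], for any distribution $\mu$ and any $\varepsilon\in(0,1]$, a set of experts that is $\varepsilon$-separated in $L_1(\mu)$ has size at most $e(d+1)(2e/\varepsilon)^d\le(30/\varepsilon)^d$.

**Lemma 7 (Partners).** *Let $V\subseteq[N]$ be nonempty, and let $1\le k\le N$. There are probability vectors $P_i$ on $[N]$, for $i\in V$, with all entries at most $1/k$, such that*
$$\sum_{i\in V}\sum_jP_i(j)\,|\ell_i-\ell_j|\le61\,k^{1-\theta}|V|^\theta\qquad\text{for all }\ell\in\mathcal L .$$

*Proof.* The admissible $(P_i)$ form a compact convex set, and the left side is linear in them. By the minimax theorem, it suffices to achieve the bound in expectation under each finitely supported $\mu$ on $\mathcal L$.

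Let $\varepsilon=30(k/|V|)^{1-\theta}$. If $\varepsilon>1$, the claimed bound exceeds $|V|$ and is trivial. Otherwise, partition $[N]$ into at most $(30/\varepsilon)^d$ cells of $L_1(\mu)$-diameter at most $2\varepsilon$. Let $P_i$ be uniform on the cell of $i$ if that cell has at least $k$ members, and uniform on $[N]$ if not. The expected sum is at most
$$2\varepsilon|V|+k(30/\varepsilon)^d=61k^{1-\theta}|V|^\theta .\qquad∎$$

Fix one choice of partners for each pair $(V,k)$. Divide time into *runs* $[n,2n)$ for $n=1,2,4,\dots$, and let $k(t)=2n$ on the run $[n,2n)$. Thus $t<k(t)\le2t$. Let $K=\lceil(d+1)\log\log N\rceil$.

**The Sieve.** Each expert has a level in $\{0,\dots,K\}$. Initially, all experts form one *batch* at level $0$.

- In round $t$, an expert $i$ below level $K$ uses the partners $P_i$ for $(V,k(t))$, where $V$ is its batch as originally formed. It incurs the *discrepancy* $x_i(t)=\sum_jP_i(j)|\ell_i(t)-\ell_j(t)|$.
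- Once its discrepancies at its current level sum to at least one, it is promoted by one level at the end of the round. Experts promoted to the same level in the same round form a new batch.
- An expert that reaches level $K$ is appended to the *list*, with ties broken by index. Just before the first round with $k(t)>N$, all remaining experts are listed. Listed experts have $x_i(t)=0$.

Let $\tau_i\ge1$ be the round at whose end $i$ is listed, and let $r_i$ be its rank in the list.

**Lemma 8.** *For every loss sequence and every $i$, we have $\sum_tx_i(t)\le2K$ and $\log(r_i+1)\lesssim d\log(2\tau_i)$.*

*Proof.* Each level contributes less than two to the sum.

For the second claim, fix $t$, and let $n_j$ count the experts that reach level $j$ by the end of round $t$, ignoring the final forced listing. At most $t$ batches of level $j$ are in use during $[t]$, each of size at most $n_j$. Every promotion consumes a unit of discrepancy. So Lemma 7 gives
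$$n_{j+1}\le61t^2(2t)^{1-\theta}n_j^\theta .$$
For $y_j=n_j/(2t)$, this reads $y_{j+1}\le61t^2y_j^\theta$. Since $\sum_{j\ge0}\theta^j=d+1$ and $\theta^K\le1/\log N$,
$$n_K\le2t\,(61t^2)^{d+1}N^{\theta^K}\le2et\,(61t^2)^{d+1}.$$
If the forced listing has occurred by the end of round $t$, then $N<2(t+1)$, and the list obeys the same bound. ∎

## 7 Beating $\log N$ without oracle knowledge

We aggregate with the following known rule [GSE14], whose proof we include for completeness. Consider countably many *specialists* $e$, with priors $\pi_e>0$ summing to at most one and rates $\eta_e\in(0,1/2]$. In each round, on the basis of the past, a specialist either sleeps or recommends a probability vector $v_e(t)$. Let $g_e(t)=\langle w(t)-v_e(t),\ell(t)\rangle$ when $e$ is awake, and $g_e(t)=0$ otherwise.

**Lemma 9.** *The player can ensure, for all $e$ and $T$, that*
$$g_e([T])\le\eta_e\sum_{t\le T}g_e(t)^2+\frac{\log(1/\pi_e)}{\eta_e}.$$

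*Proof.* Let $W_e(t)=\pi_e\prod_{s\le t}(1+\eta_eg_e(s))$. Average the awake recommendations with weights proportional to $\eta_eW_e(t-1)$, and play uniformly if all specialists sleep. Then $\sum_eW_e(t)$ is constant, so $W_e(T)\le1$. Now use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. ∎

### 7.1 Tracking the list

Define a prior $\nu$ on finite sets $A\subset\mathbb N$ as follows. Draw $s$ and $n$ independently from the law giving mass $1/(m(m+1))$ to each $m\ge1$. Draw a size uniformly from $\{0,\dots,n\}$, and then a uniform subset of $[s,s+n)$ of that size. Since $\binom np\alpha^p\le e^{\alpha n}$, every $A\subseteq[s,s+n)$ and $\alpha\in(0,1]$ satisfy
$$\log(1/\nu(A))\le2\log(s+1)+3\log(n+1)+|A|\log(1/\alpha)+\alpha n. \tag{3}$$

The algorithm **Track** applies Lemma 9 to specialists $(r,\eta,A)$, with $r\ge1$, rate $\eta\in\{1/2,1/4,\dots\}$, and prior $\eta\,\nu(A)/(r(r+1))$. Such a specialist recommends the expert of rank $r$. It is awake in round $t$ if that expert is already listed and $|A\cap[t]|$ is odd. Let $b(t)$ be the loss of Track.

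**Proposition 10.** *If $N_0=1$, then Track has $\mathbb ER_0(T)\lesssim M\log(M\log N)$.*

*Proof.* Let $i$ be the effective expert. For any algorithm, the gap gives
$$\Delta\,\mathbb E\sum_{t\le T}(1-w_i(t))\le\mathbb ER_0(T). \tag{4}$$
For $t\le\tau_i$, at least half the mass of $P_i$ is on other experts, so $\bar x_i(t)\ge\Delta/2$. Lemma 8 then gives $\mathbb E\tau_i\le4K/\Delta$.

Lemma 9 holds pathwise, so we may apply it to $e=(r_i,\eta,\{\tau_i+1\})$ with $\eta\in(\Delta/4,\Delta/2]$. Since $g_e(t)^2\le1-w_i(t)$,
$$R_0(T)\le\tau_i+\frac\Delta2\sum_{t\le T}(1-w_i(t))+\frac4\Delta\log(1/\pi_e).$$
By Lemma 8, (3) and Jensen's inequality, $\mathbb E\log(1/\pi_e)\lesssim d\log(8K/\Delta)$. Take expectations, and use (4) to absorb the middle term. ∎

When $N_0\ge2$, the best expert overall can remain unlisted for a long time. But it then resembles ineffective partners, so between promotions some other expert beats it. Track can exploit this by switching.

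For the rest of this subsection and the next, assume $N_0\ge2$ and $T\ge2N_0/\Delta$. For smaller $T$, the bound $R_0(T)\le T\le2M$ suffices. Put
$$\Lambda=M\log(N_0/\Delta)\log(T\log N).$$

**Lemma 11.** *There is a universal $C_1$ such that, with probability at least $1-4/T$, the bound $b(J)-\ell_i(J)\le C_1\Lambda$ holds simultaneously for:*

*(i) all $i\in\mathcal I_0$ and all intervals $J\subseteq[1,\min\{\tau_i,T\}]$;*

*(ii) all $i\notin\mathcal I_0$ and all intervals $J\subseteq(\tau_i,T]$.*

*Proof.* **Step 1: concentration.** Let $z(t)\in[-1,1]$ be adapted and vanish outside a predictable set of rounds, of which $n$ lie in $[T]$. For $\lambda>0$, Hoeffding's lemma makes $\exp(\lambda z([T])-\lambda\bar z([T])-\lambda^2n/2)$ the final value of a supermartingale started at one. So, with probability at least $1-\delta$,
$$z([T])-\bar z([T])\le\lambda n/2+\log(1/\delta)/\lambda. \tag{5}$$

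First, apply (5) to $-g_e$ with $\lambda=\eta_e$ and $\delta=\pi_e/T$, and combine it with Lemma 9. If $e$ is awake for $n_e$ rounds of $[T]$, then
$$\bar g_e([T])\le\tfrac32\eta_en_e+\tfrac2{\eta_e}\log(T/\pi_e). \tag{6}$$

Second, apply (5) to $b-\ell_i$ on each interval $J\subseteq[T]$, with $\lambda=\Delta/2$. Do this for each effective expert, with $\delta=1/(T^3N_0)$. Do it also for the expert of each rank $r$, on the event that it is listed before $J$ begins, with $\delta=1/(T^3r(r+1))$. By Lemma 8, in both cases
$$b(J)-\ell_i(J)\le\bar b(J)-\bar\ell_i(J)+\Delta|J|/4+O(\Lambda). \tag{7}$$

Third, $e^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E\exp(\bar x_i([T])/2-x_i([T]))\le1$. Markov's inequality and Lemma 8 give, except with probability $1/T$,
$$\bar x_i([T])\le4K+2\log(TN_0)\qquad\text{for all }i\in\mathcal I_0. \tag{8}$$

The total failure probability is at most $4/T$. The rest of the proof is pathwise.

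**Step 2: unlisted experts are locally suboptimal.** Rounds before $2N_0$ contribute at most $2N_0\lesssim\Lambda$, so assume $J\subseteq[2N_0,T]$. Cut $J$ after every promotion of an effective expert and at every boundary between runs. This yields $p\le N_0K+\log_2T+1$ *pieces*.

On a piece $I$, an effective expert $i$ is either listed throughout or uses one fixed $P_i$ throughout. In the latter case, $k(t)>2N_0$, so $P_i$ puts at least half its mass outside $\mathcal I_0$. By (1),
$$\bar\ell_i(I)\ge\sum_jP_i(j)\bar\ell_j(I)-\bar x_i(I)\ge\phi(I)+\Delta|I|/2-\bar x_i(I). \tag{9}$$

**Step 3: Track nearly matches the best expert on each piece.** We claim that
$$\bar b(J)\le\sum_I\phi(I)+\Delta|J|/4+O(\Lambda). \tag{10}$$
Assign each piece to an effective expert that attains $\phi(I)$. If that expert $i$ is unlisted on $I$, then (9) gives $|I|\le2\bar x_i(I)/\Delta$. By (8), such pieces have total length $O(\Lambda)$.

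Among the remaining pieces, let $p_i$ be the number assigned to $i$. Fix an available rate $\eta\in(\Delta/32,\Delta/16]$. For each $i$ with $p_i\ge1$, some specialist $e_i=(r_i,\eta,A_i)$ is awake on exactly these pieces. Here $|A_i|\le2p_i$ and $A_i\subseteq[\min J,\max J+1]$. Lemma 8 and (3), with $\alpha=\eta^2/N_0$, give
$$\log(T/\pi_{e_i})\le O(d\log T)+2p_i\log(N_0/\eta^2)+\eta^2|J|/N_0 .$$
Now sum (6) over these specialists, of which there are at most $N_0$. The sum of $\bar b(I)-\phi(I)$ over the remaining pieces is at most
$$\tfrac72\eta|J|+O\!\left(\frac{N_0d\log T+p\log(N_0/\Delta)}{\Delta}\right)\le\Delta|J|/4+O(\Lambda).$$
This proves (10).

**Step 4: conclusion.** In both cases of the lemma,
$$\bar\ell_i(J)\ge\sum_I\phi(I)+\Delta|J|/2-O(\Lambda).$$
In case (i) this follows from (9) and (8), and in case (ii) from (1). Combine it with (10) and (7). ∎

### 7.2 Recovering the leading term

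The list has size $T^{O(d)}$, which is too large to yield $\sqrt{T\log N_0}$ directly. By Lemma 11, however, a listed expert that beats Track by a wide margin must be effective. The required margin is unknown, so we try all powers of two.

For each integer $u\ge0$, maintain a *queue*. Expert $i$ joins queue $u$ at the end of the first round $t$ for which some interval $J\subseteq(\tau_i,t]$ has $b(J)-\ell_i(J)\ge2^u$. Ties are broken by index. *Rule* $(u,r)$ copies Track until queue $u$ has an $r$th member, and follows that member afterwards.

On each run $[n,2n)$, the algorithm **Confirm** starts a fresh copy of Lemma 9; the Sieve, Track and the queues are never restarted. Its specialists are the rules with $u\ge u_n:=\lceil\log_2\sqrt n\rceil$. They are always awake, and have
$$\pi=\frac{2^{-(u-u_n+1)}}{r(r+1)},\qquad\eta=\min\Big\{\tfrac12,\sqrt{\log(1/\pi)/n}\Big\}.$$
On any initial part of the run, the regret to a rule is at most $2\sqrt{n\log(1/\pi)}$. This follows from Lemma 9 if $\eta<1/2$, and from the trivial bound $n$ otherwise.

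**Proposition 12.** *If $N_0\ge2$, then Confirm has $\mathbb ER_0(T)\lesssim\sqrt{T\log N_0}+M\log(M\log N)\log(N_0/\Delta)$.*

*Proof.* Failure of the event in Lemma 11 contributes at most $4$, so we work on that event. Let $u^*\ge0$ be least with $2^{u^*}>C_1\Lambda$. By part (ii), up to time $T$ every queue $u\ge u^*$ contains only effective experts.

Let $i$ be the best effective expert at time $T$. For $u\ge u^*$, let $r(u)$ be its position in queue $u$ at time $T$, or $N_0+1$ if it has not joined. Thus $r(u)\le N_0+1$. During $[T]$, rule $(u,r(u))$ copies Track until $i$ joins, and follows $i$ afterwards. On any interval inside $(\tau_i,T]$, its loss therefore exceeds that of $i$ by at most $2^u+1$.

On run $[n,2n)$, compare Confirm with this rule for $u=\max\{u^*,u_n\}$. The runs using $u=u^*$ form one interval, and part (i) handles the rounds up to $\tau_i$. So the total loss of the chosen rules exceeds that of $i$ by at most
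$$C_1\Lambda+(2^{u^*}+1)+\sum_n(2^{u_n}+1)\lesssim\Lambda+\sqrt T,$$
where $n$ ranges over powers of two up to $T$. The regret of Confirm to the chosen rules is at most
$$\sum_n2\sqrt{n\big(2\log(N_0+2)+1+(u^*-u_n)_+\big)}\lesssim\sqrt{T\log N_0}+2^{u^*}.$$
Here we used that each value of $u_n$ occurs at most twice, and that $\sum_{u\le u^*}2^u\sqrt{u^*-u}\lesssim2^{u^*}$.

It remains to remove $\log T$ from $\Lambda$. With $a=M\log(N_0/\Delta)\le M^2$,
$$a\log T=2a\log(\sqrt T/a)+2a\log a\le2\sqrt T+4a\log M .\qquad∎$$

### 7.3 One algorithm for the whole spectrum

As in Meta-CARE [BNR23], we finish by combining two algorithms. **Meta-Sieve** runs AdaHedge with Track and Confirm as its two experts. With $m$ experts and losses in $[0,1]$, the regret of AdaHedge is at most $2\sqrt{S\log m}+\frac43\log m+2$. Here $S$ is the sum over rounds of the variance of the losses under its weights [REGK14, Theorem 6].

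*Proof of Theorem 1.* If $N_0\ge2$, use $S\le T$ and Proposition 12.

If $\mathcal I_0=\{i\}$, bound each variance by the second moment about $\ell_i(t)$. This is at most $1-w_i(t)$, where $w(t)$ is the combined weight vector. By (4), $\mathbb ES\le\mathbb ER_0(T)/\Delta$. Proposition 10 now gives
$$\mathbb ER_0(T)\le O\big(M\log(M\log N)\big)+2\sqrt{\mathbb ER_0(T)/\Delta}+3 .$$
Solving this inequality proves the bound. The claim for $R(T)$ follows from (2). ∎

By the same argument, adding FTRL-CARL [NBCOR21] as a third expert preserves both its regret bound and Theorem 1, up to constants. This is useful when $N_0d$ is comparable to $\log N$ or larger, where Theorem 1 gives no improvement.

## 8 Related work

**The semi-adversarial spectrum.** Constrained adversaries were studied by Rakhlin, Sridharan, and Tewari [RST11]. Mourtada and Gaïffas [MG19] established the rate $(\log N)/\Delta$ for Hedge in the presence of a gap. The quantities $N_0$ and $\Delta_0$, and adaptation to them, are due to [BNR23]. The best previous bound that we know of is that of [NBCOR21]. These last three works treat the experts as unstructured, and Theorem 1 improves their dependence on $N$ exponentially for fixed $d$ and $N_0$.

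**Dimension in online learning.** Adversarial regret is governed by the Littlestone dimension [BPS09, ABDMNY21]. This can be of order $\log N$ when $d=1$, so bounds in terms of it do not imply Theorem 1. Smoothed analysis recovers VC-type bounds by restricting densities [HRS24], and Blanchard and Kpotufe [BK25] characterize learnability under general constraints on the law of the instances. Our constraints are unknown, may consist of atomic laws, and enter only through $N_0$ and $\Delta_0$.

**Techniques.** Lemma 7 is a fractional form of the low-crossing matchings of Chazelle and Welzl [CW89]. Moran, Shpilka, Wigderson, and Yehudayoff [MSWY15] also iterate Haussler's bound to shrink a class by a power. They obtain one concept with a teaching set of size $O(d2^d\log\log N)$. There the examples and the concept are chosen favourably, whereas here both are chosen by an adversary.

Specialists are due to [FSSW97], and their use for switching within a small pool follows [BW02, KAW12]. The self-bounding use of (4) follows [GSE14]. Expanding a polynomial at several points, as in Lemma 5, is the device behind Faure's low-discrepancy sequences [Fau82]. The exponential lifting of boxes to halfspaces is also known; see [CH23].

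**Limitations.** We do not know whether the factor $\log(N_0/\Delta)$ in Corollary 3 is needed. The lower bounds require $N$ to be large in terms of the other parameters. We make no claim of computational efficiency, since finding partners is a linear program with constraints indexed by $\mathcal L$.
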